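# The Optimal Number of Independent Voters in Private Decentralized Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized exploration (Féraud, Alami and Laroche, 2019), players find an $\epsilon$-optimal arm among $K$ by a vote. The messages of one player must not reveal such an arm with confidence above $1-\eta$. The quorum proposed for failure probability $\delta$ is $M_0=\ln\delta/\ln\eta$.

We determine how many independent voters are needed when privacy must hold against adversaries with side information. With $\Lambda=(K-1)(1-\eta)/\eta\ge2$, the answer is, up to logarithmic factors,
$$\Phi(K,\Lambda,\delta)=\max_{t=0,1,2,\dots}\left(\frac{K}{1+\delta\Lambda^t}\right)^{t/(t+1)}.$$
The lower bound covers all ballots and decision rules, however many samples each voter draws. An approval vote attains it.

For fixed $\delta$, the quorum can be reduced to about $\sqrt{M_0}$ when $K^{1/5}\le\Lambda\le K$, but only by a factor of about $\exp(2\sqrt{\ln\Lambda\ln K})$ when $\Lambda$ is constant. For fixed $\eta$ and $\delta=1/K$, about $\sqrt K$ voters are needed, although $M_0$ is logarithmic. Finally, if privacy is required only on average, the optimum for fixed $\delta$ and $K^{1/4}\le\Lambda\le K$ is about $M_0^{1/3}$.

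## 1 Introduction

### 1.1 Motivations

Suppose that a provider has thousands of variants of a banner and wants one whose click rate is nearly the best. To keep the clicks on the users' devices, it lets each device run its own test and report a deliberately unreliable opinion. The opinions are then combined by a vote.

This is the idea of Decentralized Elimination (Féraud et al., 2019). Each player may be wrong with probability $\eta$. The analysis multiplies the failure probabilities of independent voters, which gives a quorum of about $M_0=\ln\delta/\ln\eta$.

Each voter has to run a whole test and disclose something about it, so the provider wants as few voters as possible. We ask how far $M_0$ is from the best that independent private voters can do.

### 1.2 Principle

The difficulty is that correct voters can disagree. The following heuristic explains the formula for $\Phi$.

Suppose that $s$ arms are nearly tied for the best. The odds that a given arm is one of them are about $s/K$. A private ballot multiplies these odds by at most $\Lambda$, and the winner needs odds of about $1/\delta$. So if $s\ll K/(1+\delta\Lambda^t)$, the winner needs $t+1$ ballots. If the voters scatter over the $s$ good arms, it takes about $s^{t/(t+1)}$ voters before $t+1$ of them choose the same one.

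A protocol could try to escape this count. Voters could break ties by a common rule, take different roles, or send pieces of a code that make sense only together. We prove that such devices gain at most a logarithmic factor.

### 1.3 Related works

Collaborative best arm identification has been studied with few rounds (Hillel et al., 2013; Tao et al., 2019), with few bits (Karpov and Zhang, 2023), and with asynchronous players (Wang et al., 2024). When all players face the same arms, these works trade communication against sampling time. Here, a single voter may have enough samples to solve the problem, and the limit comes from privacy. Chierichetti and Kleinberg (2014) count the voters needed when signals are weak and one alternative is correct. Our hard instances have many correct alternatives.

Under non-interactive local differential privacy with one sample per user, selection takes order $K\ln K$ users at constant privacy and accuracy (Ullman, 2018). The closest work is that of Ghazi et al. (2021). They show that, with many samples per user and public randomness, logarithmically many users suffice to learn a finite class. Their lower bound for unlimited samples is also at most logarithmic. Acharya et al. (2021) show that public randomness gives polynomial savings in locally private testing. Here, we find the optimal number of independent voters as a joint function of $K$, the privacy level and the failure probability.

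Our proofs borrow several ideas.

- Fixed-point arguments that force an algorithm to spread its output come from replicability (Chase et al., 2023; Dixon et al., 2023). Spreading is not itself an obstacle here, since any good arm is an acceptable answer.
- Drawing extra symbols and counting the information they reveal is the method of Katz and Trevisan (2000) for locally decodable codes, where similar exponents arise.
- Lemma 3 is in the spirit of the spread lemma (Alweiss et al., 2021) and its planted proof (Mossel et al., 2022). It uses a sequential construction as in Marton (1986).
- Our ballot adapts the PrivSet mechanism (Wang et al., 2018).

### 1.4 Our contribution

Section 2 defines the independent voting problem and states the lower bound, Theorem 1, which is our main result. Section 3 presents Decentralized Approval, and Theorem 2 shows that it matches this bound up to logarithmic factors. Corollaries 1 to 3 compare the optimum with $M_0$. Section 4 treats privacy on average. Section 5 illustrates the rates, and Section 7 contains the proofs.

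## 2 The independent voting problem

Let $K\ge2$, $\epsilon\in(0,1)$, $\eta\in(0,1)$ and $\delta\in(0,1/4]$. An *instance* $\mu$ gives each arm $k$ a reward distribution on $[0,1]$ with mean $\mu_k$. All players face the same instance, and rewards are independent. The set of $\epsilon$-optimal arms is
$$\mathcal K_\epsilon(\mu)=\{k:\mu_k\ge\max_j\mu_j-\epsilon\}.$$

**Definition 1 (independent vote).** There are $M$ voters. Voter $n$ pulls arms adaptively, using only her own rewards and her own randomness. She stops almost surely on every instance and sends a *ballot* from a countable set, with law $W_n(\cdot\mid\mu)$. A possibly randomized rule maps the $M$ ballots to an arm $D$. The vote is *$\delta$-correct* if $\mathbb P_\mu(D\notin\mathcal K_\epsilon(\mu))\le\delta$ for every $\mu$.

The ballot stands for everything the voter sends. Different voters may run different algorithms, and neither samples nor ballot lengths are bounded.

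Féraud et al. bound the adversary's confidence given the messages of one player, without specifying a prior. We require the bound for every adversary who initially has no reason to favor the arm in question, whatever else she knows.

**Definition 2 (strongly $(\epsilon,\eta)$-private).** For every voter $n$, every arm $k$, every finitely supported prior on instances with $\mathbb P(k\in\mathcal K_\epsilon)\le1/K$, and every ballot $m$ of positive probability,
$$\mathbb P(k\in\mathcal K_\epsilon\mid\text{voter $n$ sends }m)\le1-\eta.$$

Set $\Lambda=(K-1)(1-\eta)/\eta$. Definition 2 is equivalent to
$$W_n(m\mid\mu)\le\Lambda\,W_n(m\mid\mu')\quad\text{whenever }\mathcal K_\epsilon(\mu)\not\subseteq\mathcal K_\epsilon(\mu').\tag{1}$$
For necessity, apply Bayes' rule with weights $1/K$ on $\mu$ and $1-1/K$ on $\mu'$. For sufficiency, (1) shows that a ballot multiplies the odds of $k\in\mathcal K_\epsilon$ by at most $\Lambda$. In particular, user-level local differential privacy with parameter $\ln\Lambda$ implies Definition 2.

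**Assumption 1 (informative ballots).** $\Lambda\ge2$, that is, $1-\eta\ge2/(K+1)$.

Let $M^*$ be the least number of voters in a $\delta$-correct, strongly $(\epsilon,\eta)$-private independent vote. For comparison, $M_0=\Theta\big((K/\Lambda)\ln(1/\delta)\big)$ when $\Lambda\le K$.

**Theorem 1.** *There is an absolute constant $c>0$ such that*
$$M^*\ge c\,\frac{\Phi(K,\Lambda,\delta)}{\ln(K/\delta)}.$$
*This holds even if correctness and privacy are required only for Bernoulli instances.*

**Remark 1 (feedback).** Suppose that voters speak in a fixed order and that each is first told one of $G$ values, computed from earlier ballots and public randomness. If (1) holds for every value, then $M\ge M^*/G$. Indeed, we can replace each voter by $G$ independent copies, one per value, and let the decision rule simulate the feedback. Our bounds do not cover unrestricted feedback.

## 3 Decentralized Approval

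### 3.1 Committee subroutine

Fix $\beta\in(0,1/4]$ and let $\ell=\ln(K/\beta)$. A committee has an even *capacity* $s$ with $2\le s\le2K$. Each member holds a *shortlist* $U$ of at most $s$ arms.

Let $\tau$ be the least positive integer with
$$\Lambda^\tau\ge\frac{25\,\tau\ell K}{s\beta},\tag{2}$$
and set
$$\rho=\frac1{8\tau},\qquad r=\frac{\rho}{\Lambda s},\qquad q=\frac{(1-\rho)\Lambda r}{2}.$$

**Ballots.** Let $Q_r$ be the law of a random set that contains each arm independently with probability $r$. A member approves the set $L$ with probability
$$\tfrac12\,Q_r(L)\,\big(1+(\Lambda-1)\mathbf 1\{L\cap U\ne\emptyset\}\big).\tag{3}$$
These probabilities sum to at most $(1+\rho)/2$. With the remaining probability she sends a blank ballot.

**Size and quorum.** Let $V$ be the least positive integer with $s\binom V\tau q^\tau\ge8\ell$.

- If $Vq\le1$, the committee has $V$ members and quorum $\tau$.
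- Otherwise it has $V'=\lceil72\ell/q\rceil$ members and quorum $5V'q/6$.

An arm is *elected* if its number of approvals reaches the quorum.

**Lemma 1.** *For fixed shortlists, a committee has the following properties.*

1. *Changing a member's shortlist changes the probability of each of her ballots by a factor of at most $\Lambda$.*
2. *With probability at least $1-\beta$, every elected arm belongs to some shortlist.*
3. *If all shortlists contain a common set of $s/2$ arms, some arm is elected with probability at least $1-\beta$.*
4. *We have $\tau=O(\ell)$, and the committee has $O(\ell^4s^{1-1/\tau})$ members.*

### 3.2 Algorithm description

The number of nearly tied arms is unknown, so we use one committee for each scale. Property 2 makes every committee safe, and Property 3 applies to at least one of them.

> **Algorithm 1: Decentralized Approval**
>
> **Inputs:** $K,\epsilon,\eta,\delta$.
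>
> **Initialization:** Set $J=\lfloor\log_2K\rfloor+1$, $\beta=\delta/(4J)$ and $\gamma=\epsilon/(J+1)$. Form disjoint committees of capacities $2,4,\dots,2^J$. Let $M$ be their total size and $n_0=\lceil2\gamma^{-2}\ln(4KM/\delta)\rceil$.
>
> Each member of the committee of capacity $s$ does the following.
> 1. Pull every arm $n_0$ times and compute the empirical means $\hat\mu_k$.
> 2. Call arm $k$ *eligible* if $\hat\mu_k\ge\max_j\hat\mu_j-J\gamma$.
> 3. Shortlist the $s$ eligible arms with the highest empirical means, or all eligible arms if there are fewer.
> 4. Send a ballot drawn as in (3).
>
> **Output:** any arm elected by some committee, or arm 1 if there is none.

### 3.3 Analysis of the algorithm

**Theorem 2.** *Decentralized Approval is a $\delta$-correct, strongly $(\epsilon,\eta)$-private independent vote. It uses $O\big(\Phi(K,\Lambda,\delta)\ln^8(K/\delta)\big)$ voters, each drawing $O\big(K\epsilon^{-2}\ln^3(K/\delta)\big)$ samples.*

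By Property 1, the algorithm also satisfies user-level local differential privacy with parameter $\ln\Lambda$. So Theorems 1 and 2 give the optimal number of voters under that requirement too.

The corollaries below take $K\to\infty$.

**Corollary 1.** *If $\Lambda$ and $\delta$ are fixed, then $M_0=\Theta(K)$ and*
$$M^*=K\exp\Big(-2\sqrt{\ln\Lambda\,\ln K}+O(\ln\ln K)\Big).$$

**Corollary 2.** *If $\Lambda=K^a$, with $a\in(0,1]$ and $\delta$ fixed, then $M_0=\Theta(K^{1-a})$ and*
$$\frac{\ln M^*}{\ln K}\longrightarrow\max_{t\ge0}\frac{t(1-ta)}{t+1}.$$
*The limit changes slope at each $a=1/(t^2+3t+1)$, $t\ge1$. It equals $(1-a)/2$ for $a\ge1/5$.*

**Corollary 3.** *If $\delta=K^{-b}$, with $b>0$ and $\eta$ fixed, then $M_0=\Theta(\ln K)$ and*
$$\frac{\ln M^*}{\ln K}\longrightarrow\max_{t\ge0}\frac{t}{t+1}\min\{1,\,1+b-t\}.$$
*In particular, $M^*=\delta^{-1/2+o(1)}$ for $b\le1$.*

In this last range, the best worst-case failure probability decreases like $M^{-2}$, and not like $\eta^M$. This does not formally contradict Theorem 1 of Féraud et al., whose players read the eliminations and whose privacy is not required for all priors. It shows that no strongly private independent vote can make the failure probabilities multiply.

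**Remark 2 (asynchronous players).** Suppose that players are activated at random, and let $p^*$ be the $M$-th largest activation probability. Give the seats to the first $M$ players who complete step 1. This assignment does not depend on the rewards. By the Chernoff bound, all seats are filled within $\max\{2Kn_0,\,8\ln(M/\delta)\}/p^*$ activations (rounded up), with probability at least $1-\delta$.

## 4 Independent voting with privacy on average

Definition 2 protects a voter whichever ballot she sends. One may instead allow rare ballots to be revealing. We formalize this with maximal leakage (Issa et al., 2020).

**Definition 3 ($\Lambda$-private on average).** Every voter $n$ satisfies $\sum_m\sup_\mu W_n(m\mid\mu)\le\Lambda$.

If each arm has prior probability $1/K$ of being $\epsilon$-optimal, an adversary who reads one such ballot guesses correctly with overall probability at most $\Lambda/K$. So in this section $1-\eta=\Lambda/K$.

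Let $M^{\mathrm{av}}$ be the least number of voters in a $\delta$-correct independent vote that satisfies Definition 3.

**Theorem 3.** *Fix $\delta\le1/8$ and let $2\le\Lambda\le K$. Then*
$$\Omega\!\left(\frac{(K/\Lambda)^{1/3}}{(\ln K)^{2/3}}\right)\le M^{\mathrm{av}}\le\tilde O\!\left((K/\Lambda)^{1/3}+\frac{\sqrt K}{\Lambda}\right),$$
*where $\tilde O$ hides powers of $\ln K$. In particular, $M^{\mathrm{av}}=\tilde\Theta\big((K/\Lambda)^{1/3}\big)$ for $\Lambda\ge K^{1/4}$.*

Corollary 3 has no analogue here. A voter can announce a carefully tested arm with probability $(\Lambda-1)/K$ and abstain otherwise, so $O\big((K/\Lambda)\ln(1/\delta)\big)$ voters always suffice.

## 5 Illustration

The table evaluates the corollaries, omitting logarithmic factors in $M^*$. These are asymptotic rates. We have not optimized constants or run experiments.

| Privacy | $\delta$ | Order of $M_0$ | Order of $M^*$ |
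|---|---|---|---|
| $\Lambda$ fixed | fixed | $K$ | $Ke^{-2\sqrt{\ln\Lambda\ln K}}$ |
| $\Lambda=K^{1/10}$ | fixed | $K^{9/10}$ | $K^{8/15}$ |
| $\Lambda=K^{1/2}$ | fixed | $K^{1/2}$ | $K^{1/4}$ |
| $\eta=0.9$ | $1/K$ | $\ln K$ | $K^{1/2}$ |
| $\eta=0.9$ | $1/K^2$ | $\ln K$ | $K^{2/3}$ |

## 6 Conclusion and future works

We have determined, up to logarithmic factors, the number of independent voters needed to find an $\epsilon$-optimal arm under strong privacy. It is governed by near-ties, which no amount of local sampling removes. Depending on the regime, $\ln\delta/\ln\eta$ is polynomially too large or polynomially too small.

Three questions remain open. Theorem 3 leaves a polynomial gap for $\Lambda<K^{1/4}$. Theorems 1 and 2 differ by logarithmic factors. Finally, we do not know the exact value of limited feedback, for which Remark 1 gives only a lower bound.

## 7 Proofs

Let $\varphi(h)=h\ln h-h+1\ge0$. Then $\varphi(h)\ge h(\ln h-1)$, and the ratio
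$$\frac{\varphi(h)}{(h-1)^2}=\int_0^1\frac{1-u}{1+u(h-1)}\,du$$
is non-increasing in $h$.

We use the following Chernoff bounds, for a sum $X$ of independent indicators and $0<a\le1$:

- if $\mathbb EX\ge u$, then $\mathbb P(X\le(1-a)u)\le e^{-a^2u/2}$;
- if $\mathbb EX\le u$, then $\mathbb P(X\ge(1+a)u)\le e^{-a^2u/3}$.

### 7.1 Two lemmas for the lower bound

The first lemma defeats every way of breaking ties.

**Lemma 2.** *Fix a $\delta$-correct independent vote and a set $S$ of $s\ge1$ arms. There is a Bernoulli instance $\mu^S$ such that $A_S:=\mathcal K_\epsilon(\mu^S)$ is contained in $S$ and*
$$\frac1{2s}\le\mathbb P_{\mu^S}(D=k)\le\frac1s\qquad\text{for all }k\in A_S.$$

*Proof.* Let $p_k(\mu)=\mathbb P_\mu(D=k)$ for Bernoulli means $\mu\in[0,1]^K$. Summing over the voters' finite histories writes $p_k$ as a countable sum of non-negative continuous functions. Hence $p_k$ is lower semicontinuous. Since $\sum_kp_k=1$, each $p_k$ is continuous.

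For $v$ in the probability simplex on $S$, put $\mu(v)_k=v_k/\max_jv_j$ for $k\in S$, and $\mu(v)_k=0$ otherwise. Since $\epsilon<1$, every $\epsilon$-optimal arm lies in the support of $v$. Write $p(v)=(p_k(\mu(v)))_{k\in S}$.

By Brouwer's theorem, some $v$ equals the Euclidean projection of $v-p(v)$ onto the simplex. This means that $\langle p(v),z-v\rangle\ge0$ for every $z$ in the simplex. So $v$ is supported on the smallest coordinates of $p(v)$.

Take $\mu^S=\mu(v)$. All arms of $A_S$ have the same output probability, which is at most $1/s$. These probabilities sum to at least $3/4$, so each is at least $3/(4s)$. ∎

The second lemma hides an unlikely vector of ballots, except for a few entries, among independent copies.

Let $P=P_1\otimes\dots\otimes P_M$ be a product law on countable sets, and let $R$ be a positive integer. A *random array* has $M$ independent columns. Column $n$ has a length uniform on $\{R+1,\dots,2R\}$ and independent entries with law $P_n$.

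Given another law $\nu$, a *$\nu$-planted array* is built from a random array as follows. Draw $x\sim\nu$ independently, and overwrite a uniformly chosen entry of each column $n$ with $x_n$.

**Lemma 3.** *Suppose that $\nu\le w^\tau P$ pointwise, where $w\ge1$ and $\tau$ is a positive integer. Let $R=\lceil6400\,\tau w\rceil$. A $\nu$-planted array $Z'$ and a random array $Z$ can be coupled so that, with probability at least $1/2$, $Z$ is obtained from $Z'$ by deleting at most $\tau-1$ entries.*

*Proof.* Put $H=200w$ and $\lambda=\ln H-1$, so that $R\ge32\tau H$. Define
$$h_n(y)=\frac{\nu(x_n=y\mid x_{<n})}{P_n(y)},$$
with $h_n\equiv1$ after prefixes of $\nu$-probability zero. Call $n$ *heavy* if $h_n(x_n)>H$. The quantities
$$a_n=\mathbb E_{P_n}\big[h_n\mathbf 1\{h_n>H\}\big],\qquad d_n=\mathbb E_{P_n}\big[\varphi(h_n)\big]$$
are functions of $x_{<n}$. The first is the conditional probability under $\nu$ that $n$ is heavy, and $a_n\le d_n/\lambda$. The chain rule gives
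$$\mathbb E_\nu\sum_nd_n=\mathrm{KL}(\nu\|P)\le\tau\ln w\le\tau\lambda,\qquad\text{so}\qquad\mathbb E_\nu\sum_na_n\le\tau.\tag{4}$$

**Part 1: few columns are heavy.** Let $F$ be the number of heavy columns. Under $P$, column $n$ is heavy with conditional probability at most $a_n/H$. So the conditional mean of $(H/8)^{\mathbf 1\{n\text{ heavy}\}}$ is at most $1+a_n/8\le e^{a_n/8}$. Iterating,
$$\mathbb E_P\Big[(H/8)^Fe^{-\sum_na_n/8}\Big]\le1.$$
Markov's inequality and $\nu\le w^\tau P$ give
$$\nu\Big(F\ge\tau,\ \sum_na_n\le8\tau\Big)\le w^\tau\Big(\frac{8e}H\Big)^\tau\le\frac18.$$
By (4), $\nu(\sum_na_n>8\tau)\le1/8$. Thus $\nu(F\ge\tau)\le1/4$.

**Part 2: deleting the heavy entries.** Build an array $Y$ from $Z'$ by the following rules.

- Keep each column that is not heavy.
- In a heavy column of length greater than $R+1$, delete the planted entry.
- Replace a heavy column $n$ of length $R+1$ by $2R$ fresh samples from $P_n$.

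By (4), the third rule is used with probability at most $\tau/R\le1/8$.

**Part 3: the other planted entries are hidden.** Condition on $x_{<n}$ and $Y_{<n}$. If $n$ is heavy, the last two rules make $Y_n$ exactly a random column. Therefore the conditional density of $Y_n$ relative to a random column is
$$(y_1,\dots,y_j)\longmapsto\frac1j\sum_{i=1}^jg(y_i),\qquad g=h_n\mathbf 1\{h_n\le H\}+a_n.$$
Since $\mathbb E_{P_n}g=1$, the $\chi^2$ divergence is at most $\mathrm{Var}_{P_n}(g)/R$.

For $h\le H$ we have $(h-1)^2\le\varphi(h)(H-1)^2/\varphi(H)\le H\varphi(h)/\lambda$. For $h>H$ we have $1\le H\varphi(h)/\lambda$. Consequently,
$$\mathrm{Var}_{P_n}(g)\le\mathbb E_{P_n}\big(h_n\mathbf 1\{h_n\le H\}-1\big)^2\le Hd_n/\lambda.$$

By the chain rule, convexity, $\mathrm{KL}\le\chi^2$ and (4), the divergence of $Y$ from a random array is at most $H\tau/R\le1/32$. By Pinsker's inequality, $Y$ can be coupled with a random array $Z$ so that $\mathbb P(Y\ne Z)\le1/8$.

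The three failure probabilities sum to at most $1/2$. ∎

### 7.2 Proof of Theorem 1

Consider a $\delta$-correct independent vote that satisfies (1). Correctness forces $M\ge1$. So it suffices to treat the terms of $\Phi$ with $t\ge1$ and $y:=K/(1+\delta\Lambda^t)\ge60$. Fix such a $t$, and set
$$B=\lceil e^2(1+8\delta\Lambda^t)\rceil\le60(1+\delta\Lambda^t),\qquad s=\lfloor K/B\rfloor\ge y/120.$$
Also set
$$\tau=t+1,\qquad w=(2s)^{1/\tau},\qquad R=\lceil6400\,\tau w\rceil.$$

**Part 1: the experiment.** Take $s$ disjoint blocks of $B$ arms. Form $S$ by choosing one arm from each block, uniformly and independently. Use the instance $\mu^S$ of Lemma 2, and let $P_S=\bigotimes_nW_n(\cdot\mid\mu^S)$.

Given $S$, draw a random array $Z'$ from $P_S$. Choose one uniform entry in each column, and apply the decision rule to these entries to obtain $D$. The pair $(S,D)$ has the same law as in the real vote, and $D$ is independent of $S$ given $Z'$.

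Condition on $S$ and on $D=k$, where $k\in A_S$. By Lemma 2, the chosen entries have a law $\nu\le2sP_S=w^\tau P_S$, and $Z'$ is a $\nu$-planted array. Couple it with a random array $Z$ as in Lemma 3. When $D\notin A_S$, let $Z$ be a fresh random array from $P_S$.

In both cases, the law of $Z$ given $(S,D)$ is that of a random array from $P_S$. Hence **$Z$ is independent of $D$ given $S$**. Moreover,
$$\mathbb P\big(D\in A_S,\text{ and $Z$ is $Z'$ with at most $t$ entries deleted}\big)\ge\frac34\cdot\frac12=\frac38.\tag{5}$$

**Part 2: the evidence for the winner survives the deletions.** For an array $Y$, let $\mathcal L_Y(S)$ be the product of the probabilities of its entries under $\mu^S$. Define
$$o_k(Y)=\frac{\sum_{S':\,k\in A_{S'}}\mathcal L_Y(S')}{\sum_{S':\,k\notin A_{S'}}\mathcal L_Y(S')},$$
where $S'$ ranges over the possible values of $S$. For $Y=Z$ or $Y=Z'$, these are the posterior odds of $k\in A_S$.

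Since $D$ is independent of $S$ given $Z'$,
$$\mathbb P\Big(D\in A_S,\ o_D(Z')\le\frac1{8\delta}\Big)\le\frac1{8\delta}\,\mathbb P(D\notin A_S)\le\frac18.\tag{6}$$

By (1), the probability of an entry under any instance in the numerator is at most $\Lambda$ times its probability under any instance in the denominator. This has two consequences. The denominator is positive when $k\in A_S$, because some $S'$ omits $k$. Also, deleting one entry divides $o_k$ by at most $\Lambda$.

Combining (5) and (6), with probability at least $1/4$ we have $D\in A_S$ and $o_D(Z)\ge1/(8\delta\Lambda^t)$.

Let $\pi_k=\mathbb P(k\in S\mid Z)$, and call arm $k$ *exposed* if $k\in S$ and $\pi_k\ge e^2/B$. Since $A_S\subseteq S$, on the event above
$$\pi_D\ge\frac1{1+8\delta\Lambda^t}\ge\frac{e^2}B,$$
so $D$ is exposed.

Given $(S,Z)$, each arm of $A_S$ is the output with probability at most $1/s$. Hence
$$\mathbb E[\text{number of exposed arms}]\ge s/4.\tag{7}$$

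**Part 3: counting information.** The choices in different blocks are independent. So $I(S;Z)$ is at least the sum of their mutual informations with $Z$. Since $\varphi\ge0$, and $\varphi(h)\ge h$ for $h\ge e^2$,
$$I(S;Z)\ge\mathbb E\sum_k\frac{\varphi(B\pi_k)}B\ge\mathbb E\sum_k\pi_k\mathbf 1\{\pi_k\ge e^2/B\}\ge\frac s4.$$
The sums run over the arms in the blocks, and the last step is (7).

For $i=1,2$, let $\mu^{(i)}$ give mean 1 to arm $i$ and mean 0 to all others. Let $Q_n$ be the average of $W_n(\cdot\mid\mu^{(1)})$ and $W_n(\cdot\mid\mu^{(2)})$. No set $\mathcal K_\epsilon(\mu)$ is contained in both $\{1\}$ and $\{2\}$. So (1) gives $W_n(\cdot\mid\mu)\le2\Lambda Q_n$ for every $\mu$.

Comparing $Z$ with a random array from $\bigotimes_nQ_n$, we get
$$I(S;Z)\le2RM\ln(2\Lambda).$$
Thus $M\ge s/(8R\ln(2\Lambda))$, where $R=O(\tau s^{1/\tau})$.

Finally, $\Lambda\ge2$ and $\delta\Lambda^t\le K$ imply $\tau\ln(2\Lambda)\le4t\ln\Lambda\le4\ln(K/\delta)$. Therefore
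$$M=\Omega\!\left(\frac{s^{t/(t+1)}}{\ln(K/\delta)}\right)=\Omega\!\left(\frac{y^{t/(t+1)}}{\ln(K/\delta)}\right).\qquad∎$$

### 7.3 Proof of Lemma 1

**Part 1: privacy.** For an approved set, the claim follows from (3). A blank ballot has probability between $(1-\rho)/2$ and $1/2$, so its ratio is at most $8/7\le\Lambda$.

**Part 2: size.** The right side of (2) is at most $25\tau\ell e^\ell$, and $\Lambda\ge2$. Hence $\tau=O(\ell)$. Also
$$\frac1{20\tau s}\le q\le\frac1{16s},$$
so $sq^\tau<8\ell$ and $V\ge\tau+1$.

We have $\binom V\tau\le2\tau\binom{V-1}\tau$ and $\binom{V-1}\tau\ge((V-1)/\tau)^\tau$. The minimality of $V$ therefore gives
$$s\binom V\tau q^\tau\le16\tau\ell,\qquad V\le1+\frac\tau q\Big(\frac{8\ell}s\Big)^{1/\tau}=O(\ell^3s^{1-1/\tau}).\tag{8}$$
If $Vq>1$, then $V'\le73\ell V$. This proves Property 4.

**Part 3: the election.** An arm outside a member's shortlist is approved by her with probability at most $q_0=(1+\rho)r/2$. Since $q/q_0\ge\Lambda(1-\frac1{4\tau})$,
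$$q_0\le\tfrac23q,\qquad q_0^\tau\le\tfrac43\Lambda^{-\tau}q^\tau.$$

For Property 3, let $C$ be the common set of $s/2$ arms. For $k\in C$, every member sends a set with $L\cap C=\{k\}$ with the same probability,
$$\frac{\Lambda r}2(1-r)^{|C|-1}\ge q.$$
Let $X_k$ count these ballots.

*Case $Vq\le1$.* By a union bound, (8) and (2), an arm outside all shortlists is elected with probability at most
$$K\binom V\tau q_0^\tau\le\frac{64\,\tau\ell K}{3s\Lambda^\tau}\le\beta.$$
Since $(1-q)^V\ge4^{-Vq}\ge1/4$, each $k\in C$ satisfies
$$\mathbb P(X_k\ge\tau)\ge\frac14\binom V\tau q^\tau\ge\frac{2\ell}s.$$
The $X_k$ are multinomial counts. Such counts satisfy $\mathbb P(X_k<\tau\text{ for all }k)\le\prod_k\mathbb P(X_k<\tau)$ (Mallows, 1968). So the probability that no arm is elected is at most $e^{-\ell}\le\beta$.

*Case $Vq>1$.* Let $u=V'q\ge72\ell$, so the quorum is $5u/6$. An arm outside all shortlists has at most $2u/3$ expected approvals, and an arm of $C$ has at least $u$. By the Chernoff bounds, each falls on the wrong side of the quorum with probability at most $e^{-u/72}\le\beta/K$. Properties 2 and 3 follow. ∎

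### 7.4 Proof of Theorem 2

**Part 1: privacy.** A ballot depends on the rewards only through the shortlist. Property 1 therefore gives (1).

**Part 2: correctness.** By Hoeffding's inequality, with probability at least $1-\delta/2$, every estimate of every voter is within $\gamma/2$ of its mean. Condition on any such estimates.

Let $\Delta_k=\max_j\mu_j-\mu_k$. An eligible arm has $\Delta_k\le(J+1)\gamma=\epsilon$. By Property 2, all elected arms are $\epsilon$-optimal, except with probability at most $J\beta$.

Sort the gaps as $0=\Delta_{(1)}\le\dots\le\Delta_{(K)}$, and put $\Delta_{(i)}=\infty$ for $i>K$. Let $j\ge0$ be the least integer with
$$\Delta_{(2^{j+1})}>\Delta_{(2^j)}+\gamma.$$
Then $j\le J-1$ and $\Delta_{(2^j)}\le j\gamma$.

Let $C$ consist of the first $2^j$ arms in this order. Each has empirical gap at most $(j+1)\gamma\le J\gamma$, so it is eligible for every voter. Only arms of rank less than $2^{j+1}$ can match or exceed its empirical mean. Hence every shortlist in the committee of capacity $2^{j+1}$ contains $C$.

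By Property 3, this committee elects an arm, except with probability at most $\beta$. The total failure probability is at most $\delta/2+(J+1)\beta\le\delta$.

**Part 3: number of voters.** Here $J=O(\ell)$ and $\ell=O(\ln(K/\delta))$. A committee with $\tau=1$ has $O(\ell^4)$ members, and $\Phi\ge1$.

For any other committee, let $t=\tau-1$. The minimality of $\tau$ and $s\le2K$ give $s(1+\beta\Lambda^t)\le27t\ell K$. Since $1+\delta\Lambda^t\le4J(1+\beta\Lambda^t)$,
$$s^{1-1/\tau}\le108\,Jt\ell\,\Phi(K,\Lambda,\delta).$$
By Property 4, each committee has $O(\ell^7\Phi)$ members, so $M=O(\ell^8\Phi)$. Since $\Phi\le K$, the bound on $Kn_0$ follows. ∎

### 7.5 Proofs of the corollaries

In all three regimes, Theorems 1 and 2 give $\ln M^*=\ln\Phi+O(\ln\ln K)$.

**Corollary 1.** Uniformly in $t$, the logarithm of the term of index $t$ is
$$\ln K-\frac{\ln K}{t+1}-(t+1)\ln\Lambda+O(1).$$
Its maximum over integers is $\ln K-2\sqrt{\ln\Lambda\ln K}+O(1)$. ∎

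**Corollary 2.** The term of index $t$ is $\Theta(K^{t(1-ta)/(t+1)})$, uniformly in $t$. The exponent at $t+1$ minus the exponent at $t$ equals
$$\frac{1-a(t^2+3t+1)}{(t+1)(t+2)}.$$
This gives the changes of slope and shows that $t=1$ is optimal for $1/5\le a\le1$. ∎

**Corollary 3.** Here $\Lambda=\Theta(K)$. For large $K$, the terms with $t\ge b+2$ are less than 1. For the finitely many others, $K/(1+\delta\Lambda^t)=\Theta(K^{\min\{1,1+b-t\}})$. ∎

### 7.6 Proof of Theorem 3

**Part 1: lower bound.** Definition 3 gives probability laws $Q_n$ with $W_n(\cdot\mid\mu)\le\Lambda Q_n$ for every $\mu$. Let each voter replace her ballot by a sample from $Q_n$ with probability $1/(8M)$.

The new vote is $1/4$-correct. Its ballot laws lie between $Q_n/(8M)$ and $\Lambda Q_n$, so it satisfies (1) with parameter $8M\Lambda$. The term $t=1$ in Theorem 1 gives
$$M\ge\frac{c}{\ln(4K)}\sqrt{\frac K{1+2M\Lambda}}.$$
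Hence $M^3=\Omega\big(K/(\Lambda\ln^2K)\big)$.

**Part 2: upper bound.** Run Algorithm 1 with $\delta/2$ in place of $\delta$ and with two changes.

First, for the committee of capacity $s$, let $i=1$ if $s\ge(K/\Lambda)^{2/3}$, and $i=2$ otherwise. Replace $\Lambda$ in that committee by
$$\Lambda_s=\max\left\{\Lambda,\ \Big(\frac{25\,i\ell K}{s\beta}\Big)^{1/i}\right\}.$$
Then $\tau\le i$, so the committee has $V_s=\tilde O(s^{1-1/i})$ seats. The proof of correctness is unchanged.

Second, let $\theta=(\Lambda-1)/\Lambda_s$ and assign $\lceil(2V_s+8\ell)/\theta\rceil$ voters to the committee. Each sends her ballot with probability $\theta$, independently of her data, and otherwise sends a special symbol. Only the first $V_s$ ballots are counted.

By the Chernoff bound, some seat stays empty with probability at most $J\beta=\delta/8$. So the vote is $\delta$-correct. By Property 1,
$$\sum_m\sup_\mu W_n(m\mid\mu)\le1+\theta\Lambda_s=\Lambda.$$

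Finally, $1/\theta\le2\Lambda_s/\Lambda$. For $i=1$, the committee uses
$$\tilde O\big(1+K/(s\Lambda)\big)=\tilde O\big((K/\Lambda)^{1/3}\big)$$
voters. For $i=2$, it uses
$$\tilde O\big(\sqrt s+\sqrt K/\Lambda\big)=\tilde O\big((K/\Lambda)^{1/3}+\sqrt K/\Lambda\big).$$
Summing over the $J$ committees completes the proof. ∎
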